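# Predictive Power of First-Order Neural Networks: Polynomial-Time Sources That Require Uncomputable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Gavaldà and Siegelmann ranked recurrent neural nets by the Kolmogorov complexity of their real weights. They also showed that nonrecursive weights are never needed to accept a recursive language in polynomial time. We show that prediction behaves differently. Our nets are first-order, compute with exact reals, make a constant number of updates per input bit, and output a probability for the next bit.

We give a polynomial-time source that one neuron predicts with sublinear regret. Every net that does so, whatever its size and its mixture of saturated-linear, logistic and tanh neurons, has weights that decide the halting problem. Polynomial-time sources can even prescribe the Kolmogorov complexity required of the weights, up to an additive constant, at any recursive growth rate with bounded increments. If bounded regret is required, the most that a recursive source can demand is a completion of Peano arithmetic, and some polynomial-time source demands it. Finally, for saturated-linear nets and rings of weights containing $\mathbb Q$, one ring can replace another exactly when the latter is integral over it.

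## 1 Introduction

Suppose that a recurrent neural net is to forecast a stream of bits produced by a fast randomized algorithm. How complicated may the weights of a best possible forecaster have to be? Nets with rational weights simulate Turing machines, and we may use as many neurons as we like. One therefore expects simple data to need only simple weights.

For the acceptance of languages, this expectation is a theorem. Balcázar, Gavaldà and Siegelmann [2] proved that weights of growing Kolmogorov complexity give an infinite hierarchy between P and P/poly. But the languages that separate their levels are undecidable. By their Corollary 4.3, a decidable language accepted by some net in polynomial time is also accepted in polynomial time with recursive weights. So uncomputable weights seem to serve only tasks that were uncomputable to begin with, which is essentially Davis's objection to the subject [6].

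We show that this fails for prediction. A weight plays two roles: it is a string of digits, and it is a multiplier. When polynomial slowdown is allowed, only the first role matters. A forecaster has to keep pace with its input, and then no amount of stored or computed information can replace a missing multiplier.

Informally, the results are these. In all of them nets are first-order and make a constant number of updates per bit, and "optimal" means sublinear regret.

1. The predictive power of saturated-linear nets over a ring $R\supseteq\mathbb Q$ is characterized by the integral closure of $R$ (Theorem 3). For example, the weight $\sqrt2$ adds nothing to the rationals, while $\pi$ cannot replace $1/\pi$.
2. There is a polynomial-time source that has optimal predictors, all of which have weights that decide the halting problem (Theorem 4).
3. There is a polynomial-time source for which an oracle can compute a predictor of bounded regret exactly when it has PA degree. No recursive source that has such a predictor demands more (Theorem 5).
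4. There is a hierarchy by Kolmogorov complexity that is sharp up to an additive constant, and whose levels are separated by polynomial-time sources (Theorem 6).

The lower bounds in items 2–4 allow logistic and tanh neurons as well. For these we use Ax's theorem on functional transcendence.

Two limits should be kept in mind. In items 2 and 4, recursive weights can make the regret per bit arbitrarily small; what they cannot do is make it tend to zero. Also, the restriction to first-order nets is necessary: with product gates, recursive weights again suffice (Proposition 5.2).

## 2 Preliminaries

### 2.1 The Neural Network Model

A *net* has $N$ neurons and a Boolean input line $u$. It starts at $x(0)=0$ and evolves by

$$x_i(t+1)=\sigma_i\Big(\sum_{j=1}^N a_{ij}x_j(t)+b_iu(t)+c_i\Big),\qquad i=1,\dots,N.$$

We collect the weights in a vector $\theta\in\mathbb R^W$, where $W=N(N+2)$. The net is *saturated* if every $\sigma_i$ is $\sigma(y)=\min(1,\max(0,y))$, as in [2]. More generally, it is *sigmoidal* if every $\sigma_i$ is $\sigma$, the logistic function $1/(1+e^{-y})$, or $\tanh$. These nets are first-order. A *high-order* net applies $\sigma$ to polynomials in $x(t)$ and $u(t)$; such nets are meant only where we say so.

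Each net has a constant *pace* $\kappa\ge1$, the number of updates for which each input bit stays on the line. Its *forecast* $q(w)$ is the value of $x_1$ after the word $w$ has been read.

A *source* is a function $p:\{0,1\}^*\to[0,1]$. It defines a random sequence $X$ by $\Pr[X_{t+1}=1\mid X_{1:t}=w]=p(w)$. The source is *recursive* if $p$ is a computable real-valued function. It is *polynomial-time* if its values are dyadic rationals that can be computed exactly in polynomial time. The *regret* of a net is

$$\mathrm{Reg}_n=\sum_{t=1}^n\mathbb E\big[(q(X_{1:t})-p(X_{1:t}))^2\big].$$

This is the expected squared loss of its forecasts minus that of the true probabilities. The net *predicts* the source if $\mathrm{Reg}_n=o(n)$. For a ring $\mathbb Q\subseteq R\subseteq\mathbb R$, let $\mathrm{PRED}(R)$ be the class of sources predicted by saturated nets with weights in $R$.

The sources built for Theorems 4–6 work equally well for cross-entropy. The lower bounds carry over by Pinsker's inequality. For the nets we construct, $p(w)$ and $q(w)$ are both zero or both in $[1/4,3/4]$, so the two regrets agree up to a constant factor.

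### 2.2 Related Previous Work

- Siegelmann and Sontag showed that rational nets simulate multitape Turing machines with constant slowdown [16]. With real weights, first-order and high-order nets alike accept P/poly in polynomial time [15].
- The hierarchy by Kolmogorov complexity is from [2], as is the observation that finitely many real weights can be mixed into one. Cabessa and Strozecki [4] refined the hierarchy and extended it to evolving and stochastic nets. These results concern language acceptance, where the weights act as advice.
- Nets that output probabilities are studied in [14, 17]. They simulate probabilistic Turing machines when given unbounded time per symbol, and probabilistic finite automata in real time.
- For a fixed feedforward architecture, rational data can force algebraic weights of high degree [3]. There are also families of problems for which good nets exist but no algorithm finds them [5]. We know of no earlier single computable task that excludes recursive weights at every size.

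The nearest analogues come from tilings. A finite set of tiles may admit only nonrecursive tilings [13], and even only tilings of high Kolmogorov complexity [8].

### 2.3 Recursion Theory

See [7] for the following notions. A real vector is *limit recursive* if it is the limit of a recursive sequence of rational vectors. Chaitin's number $\Omega\in(0,1)$ is limit recursive and Martin-Löf random, and it computes the halting problem. We write $\varphi_k$ for the $k$th partial recursive function.

An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. We use two equivalent conditions [10, 11]:

- it computes a point in every nonempty effectively closed subset of Cantor space, and hence of a rational cube;
- it computes a bounded function $e$ with $e(k)\ne\varphi_k(k)$ for all $k$.

Such oracles are nonrecursive and form a null set, and some of them do not compute the halting problem [11].

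### 2.4 Programs

A *program* is a multitape Turing machine with finitely many real registers, initially zero. It may have a read-only advice tape holding a sequence $\alpha\in\{0,1\}^\infty$. In each step it may execute one of the instructions

$$y\leftarrow1,\qquad y\leftarrow az,\qquad y\leftarrow z+z',\qquad y\leftarrow\max(z,z'),$$

where $a$ comes from a fixed finite list of real *constants*. The finite control never inspects the registers. We require the register values, and the number of steps per input bit, to be bounded. The forecast is the content of a designated register, clipped to $[0,1]$.

**Lemma 2.1** *The forecasts of a program are those of a saturated net. Each weight is rational, the absolute value of a constant, or the number $\delta_4(\alpha)=\sum_i(2\alpha_i+1)4^{-i}$. If the instruction $y\leftarrow zz'$ is allowed, the same holds with a high-order net.*

*Proof.* The control and tapes are simulated as in [16], with a fixed number of updates per step and the control state held in Boolean neurons. The advice tape is a pair of stacks, one of them initialized through the weight $\delta_4(\alpha)$, as in [2, Theorem 3].

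Store the positive and negative parts of each register in two neurons, scaled by a small rational. The result of any instruction is then computed in a fixed number of updates, using $\max(z,z')=z'+(z-z')^+$. Compute the results of all instructions in parallel. Select one using the identity $\sigma(\xi+e-1)=e\xi$, valid for $\xi\in[0,1]$ and $e\in\{0,1\}$. Finally, pad with idle steps to obtain a fixed pace. ∎

The next lemma lets a program restart a simulation with better parameters without falling behind its input.

**Lemma 2.2** *Suppose that a set-up routine, called for $k=2,3,\dots$ in turn, loads a bank of registers in $O(2^k)$ steps. Suppose that an update routine modifies the bank in $O(1)$ steps per input bit, and that all values stay bounded. Let $q_k(w)$ be the forecast after the $k$th set-up followed by the updates for $w$. Then some program forecasts $q_k(w)$ whenever $2^k\le|w|<2^{k+1}$.*

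*Proof.* Record the input on a tape with separate writing and reading heads. Ordinary tapes simulate such a tape in real time [9].

Between input positions $2^{k-1}$ and $3\cdot2^{k-2}$, perform the $k$th set-up and rewind the reading head. During the next $2^{k-2}$ positions, replay four recorded bits for each new bit. The replay catches up exactly at position $2^k$, and this bank then follows the input until the next one is ready. Two banks, used alternately, suffice. ∎

## 3 Kolmogorov Complexity and Dependence Among Real Numbers

We use the complexity measure of [2], which follows Kobayashi. Since additive constants will matter, we apply it to all the weights jointly. Let $\theta{\restriction}n$ be the result of rounding each coordinate of $\theta$ down to a multiple of $2^{-n}$.

**Definition 3.1** A vector $\theta$ is in $K[g]$ if there are a Turing machine and a sequence $\beta\in\{0,1\}^\infty$ such that, for every $n$, the machine prints $\theta{\restriction}n$ when given $n$ and $\beta_{1:g(n)}$.

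We also need two notions of dependence. A real number is *integral* over a ring $R$ if it is a root of a monic polynomial over $R$.

The *exponential closure* $\mathrm{ecl}(\theta)$ consists of the coordinates of all nonsingular solutions $y\in\mathbb R^m$ of systems $F(\theta,y)=0$. Here the $m$ components of $F$ are built from variables and rationals by $+$, $\times$ and $\exp$. Nonsingular means that $\partial F/\partial y$ is invertible at the solution. Such solutions are isolated, so $\mathrm{ecl}(\theta)$ is countable. It contains every real that is algebraic over $\mathbb Q(\theta)$.

An *E-derivation* is a derivation $\partial$ of the field $\mathbb R$ such that $\partial e^y=e^y\,\partial y$ for all $y$.

**Theorem 1** (Kirby [12]) *A real $r$ is in $\mathrm{ecl}(\theta)$ if and only if every E-derivation that vanishes on the coordinates of $\theta$ vanishes on $r$. Moreover, ecl is a pregeometry.* ∎

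By the last assertion, if $\theta\in\mathbb R^W$ then $\mathrm{ecl}(\theta)$ contains at most $W$ members of any ecl-independent set. By countability, every interval contains arbitrarily large independent sets.

**Theorem 2** (Ax [1], in the case needed here) *Let $\partial$ be an E-derivation with kernel $C$. If $z_1,\dots,z_\ell$, $\ell\ge1$, are linearly independent over $\mathbb Q$ modulo $C$, then $C(z_1,\dots,z_\ell,e^{z_1},\dots,e^{z_\ell})$ has transcendence degree at least $\ell+1$ over $C$.* ∎

Dependence limits information in the following way.

**Lemma 3.2** *If all coordinates of a vector $\rho$ lie in $\mathrm{ecl}(\theta)$, then $\rho=\Phi(\theta)$ for a computable Lipschitz map $\Phi$ on a rational box with $\theta$ in its interior.*

*Proof.* It suffices to treat one system $F$. Choose a rational matrix $A$ close to the inverse of $\partial F/\partial y$ at the solution. For all $\theta'$ near $\theta$, the map $y\mapsto y-AF(\theta',y)$ sends a small rational box around the solution into itself, and contracts it by a factor $1/2$. Its fixed point is Lipschitz in $\theta'$ and can be computed by iteration. ∎

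All our lower bounds rest on the next lemma. Its initial state is arbitrary, so it applies whatever the net may have computed or stored earlier.

**Lemma 3.3** *Run a sigmoidal net with weights $\theta$ forever, from any state $s\in\mathbb R^N$ and on any Boolean input. Suppose that every power of $r$ lies in the $\mathbb Q$-linear span of 1 and the activations that occur. Then $r\in\mathrm{ecl}(\theta)$. If the net is saturated, $r$ is integral over $\mathbb Q[\theta]$.*

*Proof.* A saturated neuron outputs 0, 1 or its argument. So all activations of a saturated net lie in the $\mathbb Q[\theta]$-module generated by $1,s_1,\dots,s_N$. This module contains $\mathbb Q[\theta][r]$. As $\mathbb Q[\theta]$ is Noetherian, $\mathbb Q[\theta][r]$ is a finitely generated module, so $r$ is integral.

For the general case, suppose $r\notin\mathrm{ecl}(\theta)$. Take an E-derivation that vanishes on $\theta$ but not on $r$. Its kernel $C$ is a field that contains the weights and is closed under $\exp$, and $r$ is transcendental over $C$.

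List the evaluations of logistic and tanh neurons in chronological order. Up to a rational affine change, the $k$th value is $v_k=1/(1+e^{z_k})$, where $z_k$ is a rational multiple of the neuron's argument. Let $V_k$ be the $C$-linear span of $1,s_1,\dots,s_N,v_1,\dots,v_k$. By induction, $z_{k+1}\in V_k$ and every activation lies in some $V_k$. Hence so does every power of $r$.

*Step 1: the exponentials eventually satisfy no unexpected relations.* This is the usual predimension argument for exponential fields; compare [12]. Put
$$E_k=C(r,s_1,\dots,s_N,e^{z_1},\dots,e^{z_k}).$$
This field contains $V_k$, and so it contains $z_1,\dots,z_k$. Let $\ell_k$ be the dimension of the $\mathbb Q$-span of $z_1,\dots,z_k$ modulo $C$. By Theorem 2, the integer $\operatorname{trdeg}_C E_k-\ell_k$ is nonnegative.

This integer is also nonincreasing in $k$. If $\ell_{k+1}=\ell_k$, then $e^{z_{k+1}}$ is algebraic over $E_k$. Otherwise $\ell_k$ grows by one, and the transcendence degree by at most one. So the integer is constant from some index $m$ on.

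Let $L$ be the field of reals algebraic over $E_m$, and let
$$\Gamma=\{e^y: y\in C+\mathbb Qz_1+\dots+\mathbb Qz_m\}\subseteq L.$$
Let $y_1,y_2,\dots$ be those $z_k$, $k>m$, at which $\ell_k$ grows. By the choice of $m$, the numbers $e^{y_i}$ are algebraically independent over $L$.

*Step 2: the later exponentials can be removed.* Fix $j$, and write $r^j$ as a $C$-linear combination of 1, the $s_i$, and finitely many $v_k$. Put $Y_i=e^{y_i/M}$ for a suitable positive integer $M$. Then each of these $v_k$ has the form
$$\frac1{1+\gamma_kY^{a_k}},$$
where $\gamma_k\in\Gamma$ and $Y^{a_k}$ is a monomial with integer exponent vector $a_k$.

The $Y_i$ are algebraically independent over $L$, so our expression for $r^j$ is an identity of rational functions. It therefore holds for all positive values of the $Y_i$. Choose an integer vector $b$ with $a_k\cdot b\ne0$ whenever $a_k\ne0$. Substitute $Y_i=\lambda^{b_i}$ and let $\lambda\to0^+$. Every term with $a_k\neq0$ tends to 0 or 1. Thus every $r^j$ lies in the $C$-linear span $V$ of

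$$1,\qquad s_1,\dots,s_N,\qquad \frac1{1+\gamma}\quad(\gamma\in\Gamma).$$

*Step 3: the elements of $V$ have poles of bounded order.* We use logarithmic derivatives, as in the Mason–Stothers theorem. Extend $r$ to a transcendence basis of $E_m$ over $C$, and let $C'$ be generated over $C$ by the other basis elements. Then $L$ is algebraic over $C'(r)$. So $L$ embeds, over $C'(r)$, in the field of Puiseux series in $\tau=1/r$ with coefficients in the algebraic closure of $C'$.

Let $\nu$ denote the order of a series, and put $D=\tau\,d/d\tau$. If $f\ne0$ and $\nu(f)\ne0$, then $\nu(Df)=\nu(f)$. Let $\gamma\in\Gamma$, so that $1+\gamma\ne0$. If $\nu(1+\gamma)>0$, then $\nu(\gamma)=0$ and

$$\nu(1+\gamma)=\nu(D\gamma)=\nu(D\gamma/\gamma).$$

Now $D\gamma/\gamma$ lies in the $\mathbb Q$-span of the $m$ series $D(e^{z_k})/e^{z_k}$, $k\le m$. Nonzero series of distinct orders are linearly independent, so $\nu(1+\gamma)$ takes at most $m$ positive values on $\Gamma$. Hence $\nu$ is bounded below on $V$. This contradicts $\nu(r^j)=-j$. ∎

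## 4 Equivalence of Rings of Weights

Our test sources describe a unit that is silenced whenever it fires and then recovers at a geometric rate. For $r\in[0,1/2]$, define

$$h_0(r)=0,\qquad h_{j+1}(r)=r\,h_j(r)+\tfrac14.$$

Then $r^j=4(h_{j+1}(r)-h_j(r))$, and $1/4\le h_j(r)\le1/2$ for $j\ge1$. Each $h_j$ is 1-Lipschitz.

**Definition 4.1** Let $\rho(0),\rho(1),\dots$ be vectors in $[0,1/2]^d$ converging to $\rho=(r_1,\dots,r_d)$. For a word $w$, let $j(w)$ be its number of trailing zeros. Let $i(w)\in\{1,\dots,d\}$ be congruent modulo $d$ to its number of ones. The source

$$p(w)=h_{j(w)}\big(\rho_{i(w)}(|w|)\big)$$

is called a *leaky source with limit $\rho$*.

**Lemma 4.2** *Let $p$ be a leaky source with limit $\rho$.*

(a) *It is predicted by a saturated net whose weights are the $r_i$ and rationals. If $d=1$, one neuron at pace 1 suffices.*

(b) *If a sigmoidal net with weights $\theta$ has $\liminf\mathrm{Reg}_n/n=0$, then every $r_i$ is in $\mathrm{ecl}(\theta)$. If the net is saturated, every $r_i$ is integral over $\mathbb Q[\theta]$.*

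*Proof.* (a) A program keeps $i=i(w)$ in its control. It executes $y\leftarrow0$ after a one and $y\leftarrow r_iy+1/4$ after a zero. Its error on $w$ is at most $\|\rho(|w|)-\rho\|_\infty$, which tends to zero. For $d=1$ this is the single neuron $x\leftarrow\sigma(r_1x+1/4-u)$.

(b) Fix $i$ and $J\ge1$. Call $w$ *eligible* if it ends in a one, $|w|\ge J$, and $i(w)=i$. We claim that some eligible $w$ satisfies

$$|q(w0^j)-p(w0^j)|\le1/J\qquad\text{for all }j\le J.\tag{1}$$

Suppose not. A zero always has conditional probability at least $1/2$. So every eligible $w$ has an extension $w0^j$, $j\le J$, that contributes at least $\Pr[X_{1:|w|}=w]\,2^{-J}J^{-2}$ to the regret. Different $w$ have different such extensions.

Any two consecutive positions of $X$ contain a one with probability at least $1/4$. So the expected number of eligible prefixes of $X_{1:n}$ is at least $n/(8d)-O(J)$. Thus $\liminf\mathrm{Reg}_n/n>0$, a contradiction. This proves the claim.

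Let $s^{(J)}\in[-1,1]^N$ be the state after an eligible word that satisfies (1), and let $s$ be a limit point of these states. The updates are continuous and $\rho(t)\to\rho$. Hence the net started at $s$ forecasts exactly $h_j(r_i)$ after $j$ zeros, for every $j$. Now apply Lemma 3.3. ∎

**Remark 4.3** The conclusion $r_i\in\mathrm{ecl}(\theta)$ also holds when all activation functions are piecewise linear, with finitely many pieces and rational coefficients. This includes ReLU and threshold neurons. For such nets, the vectors $(q(w0^j))_{j=1}^{N+2}$ lie in finitely many affine subspaces of dimension at most $N$, defined over $\mathbb Q(\theta)$. Their union is closed, so by (1) it contains $(h_j(r_i))_{j=1}^{N+2}$. Hence $1,r_i,\dots,r_i^{N+1}$ are linearly dependent over $\mathbb Q(\theta)$. The lower bounds of Theorems 4 and 6 below therefore cover these nets too.

We now show that, for saturated nets, integrality is the only obstruction.

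**Theorem 3** *Let $R$ and $R'$ be subrings of $\mathbb R$ that contain $\mathbb Q$. Then $\mathrm{PRED}(R)\subseteq\mathrm{PRED}(R')$ if and only if every element of $R$ is integral over $R'$.*

*Proof.* Assume the inclusion. Each element of $R$ has a nonzero rational multiple $r\in[0,1/2]$, unless it is zero. Apply both parts of Lemma 4.2 to the leaky source with $\rho(t)=r$ for all $t$. This shows that $r$, and hence the given element, is integral over $R'$.

Conversely, take a saturated net whose weights $\theta$ are integral over $R'$. We build a program without advice, with constants in $R'$, whose forecasts are within $2^{-|w|}$ of $q(w)$ for $|w|\ge4$. This changes the regret on any source by $O(1)$, so Lemma 2.1 then completes the proof.

*Replacing weights by matrices.* The ring $R'[\theta]$ is a finitely generated $R'$-module. Choose a vector $g=(g_1,\dots,g_d)$ of positive generators, with $g_1=1$. For each weight $a$ there is a matrix $M_a$ over $R'$ with $M_ag=ag$. Given $\gamma\in\mathbb R^d$, start vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$ at zero and update them by

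$$\xi_i\leftarrow\min\Big(\gamma,\ \max\Big(0,\ \sum_jM_{a_{ij}}\xi_j+(uM_{b_i}+M_{c_i})\gamma\Big)\Big),\tag{2}$$

where min and max act coordinatewise. This takes $O(1)$ instructions.

If $\gamma=g$, then $\xi_i=x_ig$ at all times, so the first coordinate of $\xi_1$ is the forecast. The update is Lipschitz in $(\xi,\gamma)$. Hence there is a constant $c$ such that, if $\|\gamma-g\|\le2^{-c2^k}$, the forecast is within $2^{-2^{k+1}}$ of $q(w)$ for all $|w|<2^{k+1}$. By Lemma 2.2, it remains to compute $g$ to precision $2^{-m}$ in $O(m)$ steps.

*Approximate products.* We use the series for the square employed by Yarotsky [18]. For $y\in[0,1]$,

$$y^2=y-\sum_{l\ge1}z_l,\qquad z_0=y,\quad z_{l+1}=\tfrac12\min(z_l,\,4^{-l}-z_l).$$

Here $0\le z_l\le4^{-l}$, and each term costs $O(1)$ instructions. By scaling and polarization, two bounded registers can be multiplied to precision $2^{-m}$ in $O(m)$ steps.

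*Computing the generators.* Each $g_i$ is a simple root of some $P\in R'[x]$: clear denominators in its minimal polynomial over the fraction field of $R'$. Consider Newton's method in the division-free form

$$x'=x-yP(x),\qquad y'=y\,(2-yP'(x')).$$

This polynomial map over $R'$ fixes the point $(g_i,1/P'(g_i))$, and its derivative there is zero. So there is a constant $H$ such that an error $e\le1/H$ becomes at most $He^2$.

Start from a rational point with error at most $1/(4H)$. Carry out iteration $l=1,2,\dots$ with arithmetic error at most $2^{-2^l}/(4H)$, which takes $O(2^l)$ steps. By induction, the error after iteration $l$ is at most $2^{-2^l}/(2H)$. The total cost of precision $2^{-m}$ is therefore $O(m)$. ∎

In particular, two fields of weights have the same predictive power exactly when they have the same algebraic closure. The invariant is quite different from the one in [2]. Both $\pi$ and $1/\pi$ have digits computable in polynomial time, but $1/\pi$ is not integral over $\mathbb Q[\pi]$.

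Since $\mathrm{ecl}(\theta)$ is countable, Lemma 4.2 also shows that a fixed net cannot adapt to an unknown recovery rate.

**Corollary 4.4** *Each sigmoidal net predicts the leaky source with constant parameter $r$ for only countably many $r\in[0,1/2]$.* ∎

## 5 Recursive Sources and Nonrecursive Weights

**Lemma 5.1** *Every limit recursive $\rho\in[0,1/2]^d$ is the limit of a polynomial-time leaky source.*

*Proof.* Take a machine that prints dyadic vectors in $[0,1/2]^d$ converging to $\rho$. Let $\rho(t)$ be the last vector completed within $t$ steps, or zero if there is none. It has at most $t$ digits, and $j(w)\le|w|$. So $p(w)$ can be computed exactly in polynomial time. ∎

**Theorem 4** *There is a polynomial-time source that is predicted by one saturated neuron, and on which every sigmoidal net whose weights do not compute the halting problem has $\liminf\mathrm{Reg}_n/n>0$.*

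*Proof.* Apply Lemma 5.1 to $\rho=\Omega/2$. Lemma 4.2(a) gives the neuron. If a net has $\liminf\mathrm{Reg}_n/n=0$, then $\Omega/2\in\mathrm{ecl}(\theta)$ by Lemma 4.2(b). So $\theta$ computes $\Omega$ by Lemma 3.2. ∎

As with Specker's sequences, the uncomputable number here is a limit of computable data. A rational net can work out the approximations $\rho(t)$, but it cannot turn them into a multiplier.

The next theorem needs no uncomputable limit, since its source tends to a fair coin. It concerns bounded regret, the criterion in Solomonoff's convergence theorem.

**Theorem 5**

(a) *If some sigmoidal net has bounded regret on a recursive source, then every oracle of PA degree computes the weights of such a net.*

(b) *There is a polynomial-time source of independent bits, with probabilities tending to $1/2$, that has the following property. An oracle computes the weights of a sigmoidal net with bounded regret on it if and only if the oracle has PA degree. In that case the net can be taken saturated.*

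*Proof.* (a) Keep the size, activation functions and pace of the given net. Choose a rational cube containing its weights, and an integer $H$ bounding its regret. Each $\mathrm{Reg}_n$ is a computable function of the weights, uniformly in $n$. So the points of the cube with $\mathrm{Reg}_n\le H$ for all $n$ form a nonempty effectively closed set.

(b) At stage $k$ we prepare $k$ possible multipliers, so that no small net can supply them all. The source asks for the $i$th of them if it ever discovers that $\varphi_k(k)=i$.

*The stages.* Put $P_1=1$, and suppose that $P_k$ is known. For $B\in[0,1/2]$, define the target values
$$y_j(B)=\tfrac12+2^{-k}B^j,\qquad j\ge1.$$
A *shape* specifies the size, activation functions and pace of a sigmoidal net. Consider the finitely many shapes with $W<k$ and $\kappa\le k$. For each of them, let $q_{\theta,s}(v)$ be the forecast after reading $v$ from state $s$, and set

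$$\Delta_J(\theta,B)=\min_{s\in[-1,1]^N}\ \min_{v\in\{0,1\}^{JP_k}}\ \max_{1\le j\le J}\big|q_{\theta,s}(v_{1:jP_k})-y_j(B)\big|.$$

This function is continuous and computable, and it is nondecreasing in $J$.

We claim that we can compute an integer $J_k\ge1$, a rational $\varepsilon_k>0$, and dyadic numbers $B_{k,1},\dots,B_{k,k}\in(0,1/2)$ such that, for each of these shapes,

$$\min_{\theta\in[-k,k]^W}\ \max_{i\le W+1}\Delta_{J_k}(\theta,B_{k,i})>\varepsilon_k.\tag{3}$$

First take ecl-independent reals $B_1,\dots,B_k\in(0,1/2)$. Suppose that $\Delta_J(\theta,B_i)=0$ for every $J$. By compactness, some state and some infinite input produce all the values $y_j(B_i)$ exactly. Lemma 3.3 then gives $B_i\in\mathrm{ecl}(\theta)$. By Theorem 1, this cannot happen for all $i\le W+1$.

Hence the increasing open sets $\{\theta:\max_{i\le W+1}\Delta_J(\theta,B_i)>0\}$ cover $[-k,k]^W$, and one of them already covers it. So (3) holds for some $J_k$ and $\varepsilon_k$. By continuity it still holds when the $B_i$ are replaced by nearby dyadic numbers. Since (3) is a semidecidable condition, a search finds suitable values. This proves the claim.

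Put $n_k=\lceil\varepsilon_k^{-2}\rceil$. Choose $P_{k+1}$ so large that every $B_{k,i}$ has fewer than $P_{k+1}-P_k$ binary digits, and

$$n_kJ_k\,4^{P_k-P_{k+1}}\le2^{-k}.\tag{4}$$

*The source.* A multitape Turing machine, the *scheduler*, makes one step per bit of the source. It enumerates without repetition the pairs $(k,i)$ with $\varphi_k(k)=i\in\{1,\dots,k\}$. On finding one, it computes the data of stage $k$, writes down $B_{k,i}$, and writes $k,P_k,J_k,n_k$ in unary. By sweeping back and forth over these counters, it marks off $n_k$ consecutive *trials* of $J_kP_k$ steps each. It then resumes the enumeration.

If one of these trials starts at time $t_0$, we put $p(w)=y_j(B_{k,i})$ for $|w|=t_0+jP_k$ and $1\le j\le J_k$. At all other times $p(w)=1/2$. Running the scheduler for $|w|$ steps lets us compute $p(w)$ in polynomial time. The bits are independent, and their probabilities tend to $1/2$ because each $k$ is used at most once.

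*PA degree is necessary.* Let a sigmoidal net with weights $\theta$ have bounded regret. For all large $k$, its shape and weights are covered by (3). With oracle $\theta$, we can therefore find an index $e(k)\le W+1$ with $\Delta_{J_k}(\theta,B_{k,e(k)})>\varepsilon_k$.

Suppose that $e(k)=\varphi_k(k)$. Then the source runs $n_k$ trials with this multiplier. Each trial costs more than $\varepsilon_k^2$, whatever the state of the net and the bits received. Together they add at least 1 to the regret. So $e(k)=\varphi_k(k)$ for only finitely many $k$. After finitely many corrections, $e$ is a bounded function with $e(k)\ne\varphi_k(k)$ for all $k$. Thus $\theta$ has PA degree.

*PA degree is sufficient.* An oracle of PA degree computes a function $b$ with $b(k)\in\{1,\dots,k\}$ that agrees with $\varphi_k(k)$ whenever the latter is defined and in this range. Indeed, such functions form a nonempty, recursively bounded, effectively closed class. Let

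$$\eta=\sum_k2^{-P_k}B_{k,b(k)}.$$

Our program has $\eta$ as a constant and the binary digits of $\eta$ as advice. The oracle computes both.

The summands of $\eta$ occupy disjoint blocks of digits. So the number $B'=2^{P_k}(\eta-\eta{\restriction}P_k)$ lies in $[0,1/2]$ and is within $2^{P_k-P_{k+1}}$ of $B_{k,b(k)}$. The program can multiply a register $y\in[0,1]$ by $B'$ exactly in $O(P_k)$ steps:

1. Compute $\eta y$.
2. For $l=1,\dots,P_k$, subtract $2^{-l}y$ if the $l$th digit of $\eta$ is 1. The values $2^{-l}y$ are obtained by repeated halving.
3. Double the result $P_k$ times, while rewinding the advice tape.

All values stay in $[0,1]$.

The program runs the scheduler, and prepares $2^{-k}$ in a register while $k$ is being written. In each trial it starts from $y=2^{-k}$ and performs one multiplication every $P_k$ bits. It forecasts $1/2+y$ at the marked times and $1/2$ at all others. This takes $O(1)$ steps per bit.

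The map $B\mapsto B^j$ is 1-Lipschitz on $[0,1/2]$, so each error at stage $k$ is at most $2^{P_k-P_{k+1}}$. By (4), the total regret is at most $\sum_k2^{-k}=1$. Lemma 2.1 turns the program into a saturated net. ∎

We end this section by showing that both theorems depend on the nets being first-order. With products, the analogue of [2, Corollary 4.3] holds again.

**Proposition 5.2** *For every recursive source and every saturated or high-order net $\mathcal N$, there is a high-order net $\mathcal N'$ with recursive weights such that $\mathrm{Reg}_n(\mathcal N')\le\mathrm{Reg}_{2n}(\mathcal N)+O(1)$.*

*Proof.* Fix a cube with integer corners that contains the weights of $\mathcal N$. Let $\ell_k(\theta')$ be the regret incurred at times $2^k\le t<2^{k+1}$ when the weights are replaced by $\theta'$. On the cube, this function is computable and has Lipschitz constant $2^{O(2^k)}$. So we can compute a dyadic vector $\theta^{(k)}$ with $O(2^k)$ digits that minimizes $\ell_k$ to within $2^{-k}$.

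List these vectors on a recursive advice tape. The $k$th set-up loads $\theta^{(k)}$ into registers, and the update routine simulates the net using products of registers. Apply Lemmas 2.2 and 2.1, and sum over $k$. ∎

## 6 A Hierarchy Theorem

We can now show that a polynomial-time source may dictate exactly how much information the weights must contain.

**Theorem 6** (HIERARCHY THEOREM) *Let $f:\mathbb N\to\mathbb N$ be recursive and nondecreasing, with $f(0)=0$ and bounded increments. There is a polynomial-time source such that, for every recursive $g:\mathbb N\to\mathbb N$, the following are equivalent:*

1. *The source is predicted by a saturated net with weight vector in $K[g]$.*
2. *The source is predicted by a sigmoidal net with weight vector in $K[g]$.*
3. *The function $f-g$ is bounded above.*

*Proof.* Let $d\ge1$ bound the increments of $f$. We distribute the bits of $\Omega$ among $d$ reals $r_1,\dots,r_d\in[0,1/2]$. The first digit of each is 0. For $n\ge1$, digit $n+1$ of $r_i$ is $\Omega_{f(n-1)+i}$ if $i\le f(n)-f(n-1)$, and is 0 otherwise.

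Since $\Omega$ is random, none of these expansions ends in an infinite run of ones. So, with $\rho=(r_1,\dots,r_d)$ and given $n$, the vector $\rho{\restriction}(n+1)$ and the word $\Omega_{1:f(n)}$ can be computed from each other. The vector $\rho$ is limit recursive. Take the source that Lemma 5.1 provides for it.

*3 implies 1.* Suppose $f\le g+c$. The net of Lemma 4.2(a) has only the $r_i$ and rationals as weights, so $\theta{\restriction}n$ can be computed from $n$ and $\Omega_{1:f(n)}$. Build the first $c$ bits of $\Omega$ into the machine, and let $\beta$ consist of the remaining bits. This shows that $\theta\in K[g]$.

*1 implies 2.* Saturated nets are sigmoidal.

*2 implies 3.* By Lemmas 4.2(b) and 3.2, we have $\rho=\Phi(\theta)$, where $\Phi$ is computable and Lipschitz on a rational box $U$. Also $\theta{\restriction}n\in U$ for all $n\ge n_0$, for some $n_0$.

Given $n\ge n_0$, run the machine witnessing $\theta\in K[g]$ on all words of length $g(n)$ in parallel. Whenever it prints a point of $U$, evaluate $\Phi$ there to precision $2^{-n}$. If that point is $\theta{\restriction}n$, the result is within $O(2^{-n})$ of $\rho$. Each printed point thus yields a bounded number of candidates for $\rho{\restriction}(n+1)$, and hence for $\Omega_{1:f(n)}$.

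We obtain a constant $c$ and uniformly enumerable sets $A_n\subseteq\{0,1\}^{f(n)}$ with

$$|A_n|\le2^{g(n)+c},\qquad\Omega_{1:f(n)}\in A_n.$$

If $f-g$ were unbounded above, we could compute $n_k\ge n_0$ with $f(n_k)-g(n_k)\ge k+c$. The sequences with a prefix in $A_{n_k}$ have measure at most $2^{-k}$. These sets would form a Martin-Löf test that $\Omega$ fails, a contradiction. ∎

When $f(n)$ is computable in time polynomial in $n$, the decompression in the proof also takes polynomial time, as required in [2]. The lower bound holds with no limit on the decompression time.

For language acceptance, any finite number of real weights can be mixed into one. For prediction they cannot.

**Corollary 6.1** *For every $d\ge1$, some polynomial-time source is predicted by a saturated net whose weights take $d$ nonrecursive values, but by no sigmoidal net whose weights take fewer.*

*Proof.* Take $f(n)=dn$. The net in the proof above uses only $r_1,\dots,r_d$ and rationals. A weight vector with at most $d-1$ distinct nonrecursive values is in $K[(d-1)n]$, so Theorem 6 excludes it. ∎

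## References

[1] Ax J., "On Schanuel's conjectures", *Annals of Mathematics* 93, 1971, 252–268.

[2] Balcázar J.L., R. Gavaldà, and H.T. Siegelmann, "Computational power of neural networks: a Kolmogorov complexity characterization", manuscript, 1993, whose numbering we follow. Journal version in *IEEE Transactions on Information Theory* 43, 1997, 1175–1183.

[3] Bertschinger D., C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber, "Training fully connected neural networks is ∃R-complete", in *Proc. NeurIPS*, 2023.

[4] Cabessa J. and Y. Strozecki, "Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks", arXiv:2309.17032, 2023.

[5] Colbrook M.J., V. Antun, and A.C. Hansen, "The difficulty of computing stable and accurate neural networks: on the barriers of deep learning and Smale's 18th problem", *Proc. National Academy of Sciences* 119, 2022.

[6] Davis M., "The myth of hypercomputation", in *Alan Turing: Life and Legacy of a Great Thinker*, Springer, 2004, 195–211.

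[7] Downey R.G. and D.R. Hirschfeldt, *Algorithmic Randomness and Complexity*, Springer, 2010.

[8] Durand B., L.A. Levin, and A. Shen, "Complex tilings", *Journal of Symbolic Logic* 73, 2008, 593–613.

[9] Fischer P.C., A.R. Meyer, and A.L. Rosenberg, "Real-time simulation of multihead tape units", *Journal of the ACM* 19, 1972, 590–607.

[10] Jockusch C.G., "Degrees of functions with no fixed points", in *Logic, Methodology and Philosophy of Science VIII*, North-Holland, 1989, 191–201.

[11] Jockusch C.G. and R.I. Soare, "$\Pi^0_1$ classes and degrees of theories", *Transactions of the AMS* 173, 1972, 33–56.

[12] Kirby J., "Exponential algebraicity in exponential fields", *Bulletin of the London Mathematical Society* 42, 2010, 879–890.

[13] Myers D., "Nonrecursive tilings of the plane II", *Journal of Symbolic Logic* 39, 1974, 286–294.

[14] Nowak F., A. Svete, L. Du, and R. Cotterell, "On the representational capacity of recurrent neural language models", arXiv:2310.12942, 2023.

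[15] Siegelmann H.T. and E.D. Sontag, "Analog computation via neural networks", *Theoretical Computer Science* 131, 1994, 331–360.

[16] Siegelmann H.T. and E.D. Sontag, "On the computational power of neural nets", *Journal of Computer and System Sciences* 50, 1995, 132–150.

[17] Svete A., F. Nowak, A.M. Sahabdeen, and R. Cotterell, "Lower bounds on the expressivity of recurrent neural language models", arXiv:2405.19222, 2024.

[18] Yarotsky D., "Error bounds for approximations with deep ReLU networks", *Neural Networks* 94, 2017, 103–114.
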